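# A Short Self-Contained Proof of Acceleration in Strongly Monotone Near-Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Stich and Chatterjee proved an accelerated gradient complexity for two-player games on compact convex sets whose payoffs consist of a smooth strongly-convex-strongly-concave zero-sum part and a smooth jointly convex coupling part. Their method calls an optimal minimax solver as a black box. We prove the same theorem, with the same outer algorithm, parameters and logarithmic factors, without any black box. Each zero-sum subproblem is solved by a single loop of extragradient steps on a shrunken copy of the strategy set. One two-term potential shows that this loop converges at the accelerated rate.

## 1 Optimization Problem

Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces, with diameters $D_X$ and $D_Y$. Write $Z=X\times Y$, $z=(x,y)$ and $D^2=D_X^2+D_Y^2$. Player 1 chooses $x$ to maximize $u_1=-g-h$, and Player 2 chooses $y$ to maximize $u_2=-g+h$. Put
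$$\mathcal H=(\nabla_xh,-\nabla_yh),\qquad \mathcal F=\nabla g+\mathcal H .$$
As in [LSC26], the game is *strongly monotone $\delta$-near-zero-sum* if the following hold on $Z$:

1. $g$ is jointly convex and $\nabla g$ is $\delta$-Lipschitz;
2. $h$ is $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, and $\mathcal H$ is $L$-Lipschitz;
3. $0\le\delta\le L$ and $0<\mu,\nu\le L$. (The bound $\mu,\nu\le L$ is automatic unless $X$ or $Y$ is a single point.)

Let $m=\min\{\mu,\nu\}$ and $M=\max\{\mu,\nu\}$, so that $\mathcal H$ is $m$-strongly monotone. For an operator $F$ on $Z$, define
$$\operatorname{Gap}_F(z)=\max_{p\in Z}\,\langle F(z),z-p\rangle .$$
Each payoff is concave in its player's own variable, so $z^*$ is a Nash equilibrium exactly when $\operatorname{Gap}_{\mathcal F}(z^*)=0$. Such a point exists by Brouwer's theorem and is unique by strong monotonicity.

**Goal.** Find an *$\varepsilon$-accurate* Nash equilibrium, that is, a point $z\in Z$ with $\|z-z^*\|^2\le\varepsilon$. Remark 1 treats accuracy measured by the players' gains from deviating.

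We count evaluations of $\nabla g$ and $\mathcal H$. Euclidean projections $\Pi_X$ and $\Pi_Y$ are free. We take $\varepsilon\le D^2$, since otherwise every point is $\varepsilon$-accurate, and we read each logarithm inside $\mathcal O(\cdot)$ as at least $1$.

## 2 Prior Results

**General-sum games.** The extragradient method [Kor76] needs $\mathcal O\big(\frac Lm\log\frac1\varepsilon\big)$ queries [Tse95].

**Zero-sum games ($\delta=0$).** Here $L/m$ improves to $L/\sqrt{\mu\nu}$.

- *Nested methods.* Lin, Jin and Jordan [LJJ20] reach this rate with several logarithmic factors. Kovalev and Gasnikov [KG22] need only one. They combine a pointwise conjugate reformulation, an inexact accelerated proximal point method and an anchored extragradient method. Lan and Li [LL23] use a Catalyst scheme around a regularized extragradient method.
- *Single-loop methods.* Zhang and Xu [ZX26] treat the unconstrained case. Their five-term potential contains squared gradient directions and a momentum cross term. Zhang, Xu and So [ZXS26] develop a projected version for nonconvex-concave problems, which also tracks normal vectors.

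**Near-zero-sum games.** Luo, Stich and Chatterjee [LSC26] introduce Iterative Coupling Linearization (ICL) and prove the query bound
$$\mathcal O\left(\left(\frac{L}{\sqrt{\mu\nu}}+\frac Lm\min\left\{1,\sqrt{\frac{\delta}{\mu+\nu}}\right\}\right)\log\frac{LD^2}{m\varepsilon}\,\log\frac{D^2}{\varepsilon}\right).\tag{1}$$
They derive ICL from a potential for the whole game and Sion's minimax theorem, and they pass its subproblems to an existing zero-sum solver. At $\delta=0$, the bound (1) already contains the accelerated zero-sum rate. A complete proof therefore has to include the analysis of such a solver, which is the difficult part.

**Question.** *Is there a short proof of (1) that includes the zero-sum solver?*

Section 3 gives one. The acceleration comes from a single calculation, Proposition 2, which uses only convexity and the standard extragradient inequality. The solver has no inner loop, restart or stopping test, and its analysis tracks no gradient residuals or normal vectors.

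**What is borrowed.** ICL and the bound (1) are due to [LSC26], and the zero-sum rate is known from the works above. Lemmas 1 and 2 are standard estimates, reproved here; Lemma 1(a) is the mirror-prox inequality of [Nem04]. Our solver uses Nesterov's acceleration [Nes83] in the feasible form of [AT06].

The closest argument is that of [LL23]. It also uses an extragradient inequality whose comparison point is chosen afterwards, and it compares with a convex combination of the iterate and the solution. Our potential is a relative of the pointwise conjugate of [KG22]. What we add is the way these pieces fit together: with this potential, one extragradient step can replace an entire proximal subproblem.

## 3 Algorithm and Convergence Analysis

### 3.1 Two facts about projections

**Lemma 1.** *Let $F$ be $\ell$-Lipschitz on $Z$.*

*(a) Let $C\subseteq Z$ be closed and convex, and let $z\in C$. Put $\hat z=\Pi_C\big(z-\frac1{2\ell}F(z)\big)$ and $z^+=\Pi_C\big(z-\frac1{2\ell}F(\hat z)\big)$. Then for all $p\in C$,*
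$$\tfrac1\ell\langle F(\hat z),\hat z-p\rangle\le\|z-p\|^2-\|z^+-p\|^2-\tfrac34\|z-\hat z\|^2 .$$

*(b) Put $S(z)=\Pi_Z\big(z-\frac1{2\ell}F(z)\big)$. If $\operatorname{Gap}_F(z^\circ)=0$, then for all $z\in Z$,*
$$\operatorname{Gap}_F(S(z))\le8\ell D\,\|z-z^\circ\| .$$

*Proof.* If $z'=\Pi_C(z-\frac1{2\ell}d)$ and $p\in C$, the optimality condition of the projection reads
$$\tfrac1\ell\langle d,z'-p\rangle\le2\langle z-z',z'-p\rangle=\|z-p\|^2-\|z'-p\|^2-\|z-z'\|^2.\tag{2}$$

(a) Apply (2) with $(d,z',p)=(F(\hat z),z^+,p)$ and with $(d,z',p)=(F(z),\hat z,z^+)$. Add both to
$$\tfrac1\ell\langle F(\hat z)-F(z),\hat z-z^+\rangle\le\tfrac14\|z-\hat z\|^2+\|\hat z-z^+\|^2 .$$

(b) Let $z'=S(z)$. By (2), every $p\in Z$ satisfies
$$\langle F(z'),z'-p\rangle\le\langle F(z')-F(z)+2\ell(z-z'),\,z'-p\rangle\le3\ell D\|z-z'\| .$$
The map $S$ is $\frac32$-Lipschitz and fixes $z^\circ$, so $\|z-z'\|\le\frac52\|z-z^\circ\|$. ∎

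### 3.2 The zero-sum solver

Throughout this subsection, $f$ is $a$-strongly convex in $x$ and $b$-strongly concave in $y$ on $Z$. The operator $F=(\nabla_xf,-\nabla_yf)$ is $\ell$-Lipschitz, and $0<a\le b\le\ell$.

Let $z^\circ=(x^\circ,y^\circ)$ be the saddle point of $f$, so that $\operatorname{Gap}_F(z^\circ)=0$. Subtracting a constant, we may assume $f(z^\circ)=0$. Then $f(x^\circ,y)\le0$ for all $y\in Y$. Convexity in $x$ and strong concavity in $y$ give, for $z=(x,y)$ and $p=(w,q)$ in $Z$,
$$\langle F(z),z-p\rangle\ge f(x,q)-f(w,y)+\tfrac b2\|y-q\|^2.\tag{3}$$

**Potential function.** Define
$$V(x,y)=\max_{q\in Y}\Big\{f(x,q)+\tfrac b4\|y-q\|^2\Big\}.$$

**Proposition 1.** *For all $z=(x,y)\in Z$,*
$$\tfrac a2\|x-x^\circ\|^2+\tfrac b4\|y-y^\circ\|^2\le V(x,y)\le\operatorname{Gap}_F(z)+\tfrac b4D_Y^2 .$$

*Proof.* For the lower bound, take $q=y^\circ$. The $a$-strongly convex function $f(\cdot,y^\circ)$ attains its minimum $0$ over $X$ at $x^\circ$. For the upper bound, (3) gives $f(x,q)\le f(x,q)-f(x^\circ,y)\le\operatorname{Gap}_F(z)$. ∎

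**Technical insights.** Shrinking $X$ towards the current point by the factor $\alpha=\sqrt{a/b}$ turns $b\|\cdot\|^2$ into $a\|\cdot\|^2$. An ordinary extragradient step on the shrunken set therefore weights each player by that player's own modulus. Its inequality holds for all $q\in Y$ at once. Since the distance term sits *inside* the maximum defining $V$, we can maximize over $q$ at the very end, and we never need to follow how the best response moves.

> **Algorithm 1** (Extragradient on a shrunken set)
>
> **Require:** $z\in Z$ and an integer $K$. Set $\alpha=\sqrt{a/b}$, $\ \tau=\frac b{4\ell}$, $\ \rho=\alpha\tau=\frac{\sqrt{ab}}{4\ell}$.
>
> Start from $(x^0,y^0)=S(z)$ and $v^0=x^0$. For $k=0,\dots,K-1$:
>
> 1. Let $W(v)=(1-\alpha)x^k+\alpha v$ and $C=W(X)\times Y$.
> 2. Let $\bar v=(1-\rho)v^k+\rho x^k$ and $\bar z=(W(\bar v),y^k)$.
> 3. Let $\hat z=(\hat x,\hat y)=\Pi_C\big(\bar z-\frac1{2\ell}F(\bar z)\big)$.
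> 4. Define $v^{k+1},y^{k+1}$ by $\big(W(v^{k+1}),y^{k+1}\big)=\Pi_C\big(\bar z-\frac1{2\ell}F(\hat z)\big)$.
> 5. Let $x^{k+1}=(1-\tau)x^k+\tau\hat x$.
>
> **Return** $S(x^K,y^K)$.

By induction, $x^k,v^k\in X$ and $\bar z\in C\subseteq Z$, so all queries are made in $Z$. Also $\Pi_{W(X)}=W\circ\Pi_X\circ W^{-1}$, so only projections onto $X$ and $Y$ are needed.

**Proposition 2.** *The quantity $E_k=V(x^k,y^k)+\frac a4\|v^k-x^\circ\|^2$ satisfies $E_{k+1}\le(1-\frac\rho2)E_k$.*

*Proof.* Write $x,y,v,V$ for $x^k,y^k,v^k,V(x^k,y^k)$. Fix $q\in Y$ and put $p=(W(x^\circ),q)\in C$. Since $b\alpha^2=a$, for any $v',y'$ we have
$$N(v',y'):=\tfrac b4\big\|(W(v'),y')-p\big\|^2=\tfrac a4\|v'-x^\circ\|^2+\tfrac b4\|y'-q\|^2 .$$
Lemma 1(a) at $\bar z$, multiplied by $b/4$, gives
$$\tau\langle F(\hat z),\hat z-p\rangle+N(v^{k+1},y^{k+1})\le N(\bar v,y)-\tfrac{3b}{16}\|y-\hat y\|^2.\tag{4}$$
By convexity, $f(W(x^\circ),\hat y)\le(1-\alpha)f(x,\hat y)+\alpha f(x^\circ,\hat y)\le(1-\alpha)V$. So (3) gives
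$$\langle F(\hat z),\hat z-p\rangle\ge f(\hat x,q)-(1-\alpha)V+\tfrac b2\|\hat y-q\|^2.\tag{5}$$
Since $\|y-q\|^2\le2\|\hat y-q\|^2+2\|y-\hat y\|^2$ and $\tau\le\frac14$,
$$\tfrac{\tau b}4\|y-q\|^2\le\tfrac{\tau b}2\|\hat y-q\|^2+\tfrac{3b}{16}\|y-\hat y\|^2.\tag{6}$$
Inserting (5) into (4) and using (6), we obtain
$$\tau f(\hat x,q)+N(v^{k+1},y^{k+1})\le\tau(1-\alpha)V+(1-\tau)\tfrac b4\|y-q\|^2+\tfrac a4\|\bar v-x^\circ\|^2 .$$

Add $(1-\tau)f(x,q)$ to both sides. On the left, $(1-\tau)f(x,q)+\tau f(\hat x,q)\ge f(x^{k+1},q)$ by convexity. On the right, $f(x,q)+\frac b4\|y-q\|^2\le V$ by definition, and $\tau(1-\alpha)+(1-\tau)=1-\rho$. Hence
$$f(x^{k+1},q)+N(v^{k+1},y^{k+1})\le(1-\rho)V+\tfrac a4\|\bar v-x^\circ\|^2 .$$
The maximum of the left side over $q\in Y$ is $E_{k+1}$. Finally, convexity of the squared norm and Proposition 1 give
$$\tfrac a4\|\bar v-x^\circ\|^2\le(1-\rho)\tfrac a4\|v-x^\circ\|^2+\rho\,\tfrac a4\|x-x^\circ\|^2\le(1-\rho)\tfrac a4\|v-x^\circ\|^2+\tfrac\rho2V .$$
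Thus $E_{k+1}\le(1-\rho)E_k+\frac\rho2V\le(1-\frac\rho2)E_k$. ∎

**Corollary 1.** *Algorithm 1 evaluates $F$ at $2K+2$ points, and its output $z^{\rm out}$ satisfies*
$$\operatorname{Gap}_F(z^{\rm out})\le48\,\ell D^2\sqrt{\ell/a}\;\exp\Big(-\frac{\sqrt{ab}}{16\ell}K\Big).$$

*Proof.* Lemma 1(b) gives $\operatorname{Gap}_F(x^0,y^0)\le8\ell D^2$, so $E_0\le9\ell D^2$ by Proposition 1. Propositions 1 and 2 then give
$$\tfrac a4\|(x^K,y^K)-z^\circ\|^2\le E_K\le9\ell D^2e^{-\rho K/2}.$$
Take square roots and apply Lemma 1(b) again. ∎

### 3.3 The outer loop and the main theorem

> **Algorithm 2** (ICL [LSC26], with constant step $\eta$)
>
> **Require:** $z_0\in Z$. For $t=0,\dots,T-1$:
>
> 1. Form
> $$\varphi_t(x,y)=h(x,y)+\langle\nabla_xg(z_t),x\rangle-\langle\nabla_yg(z_t),y\rangle+\tfrac1{2\eta}\|x-x_t\|^2-\tfrac1{2\eta}\|y-y_t\|^2 .$$
> Its operator $F_t=(\nabla_x\varphi_t,-\nabla_y\varphi_t)$ is $F_t(z)=\nabla g(z_t)+\mathcal H(z)+\frac1\eta(z-z_t)$.
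> 2. Find $z_{t+1}\in Z$ with $\operatorname{Gap}_{F_t}(z_{t+1})\le\varepsilon_t$.

**Lemma 2.** *If $\lambda:=1/\eta\ge\delta$, then*
$$(\lambda+2m)\|z_{t+1}-z^*\|^2\le\lambda\|z_t-z^*\|^2+2\varepsilon_t .$$

*Proof.* Put $d=z_{t+1}-z^*$ and $s=z_{t+1}-z_t$. Then
$$\begin{aligned}
\langle\nabla g(z_t),d\rangle&\ge g(z_{t+1})-g(z^*)-\tfrac\delta2\|s\|^2\ge\langle\nabla g(z^*),d\rangle-\tfrac\delta2\|s\|^2,\\
\langle\mathcal H(z_{t+1}),d\rangle&\ge\langle\mathcal H(z^*),d\rangle+m\|d\|^2,\\
\lambda\langle s,d\rangle&=\tfrac\lambda2\big(\|d\|^2-\|z_t-z^*\|^2+\|s\|^2\big).
\end{aligned}$$
The first line uses smoothness and convexity of $g$, and the second uses strong monotonicity of $\mathcal H$. The left sides sum to $\langle F_t(z_{t+1}),d\rangle\le\varepsilon_t$. In the sum of the right sides, drop the nonnegative terms $\langle\mathcal F(z^*),d\rangle$ and $\frac{\lambda-\delta}2\|s\|^2$. ∎

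**Theorem 1 (Main theorem of [LSC26]).** *Consider a game satisfying assumptions 1–3, and let $0<\varepsilon\le D^2$. Run Algorithm 2 with*
$$\eta=\min\Big\{\frac1\delta,\frac1m\Big\},\qquad\theta=\frac m{\eta^{-1}+m},\qquad\varepsilon_t=\frac{\theta\varepsilon}{4\eta},$$
*where $1/0=\infty$.*

*(i) However step 2 is carried out, $\|z_T-z^*\|^2\le\varepsilon$ for every $T\ge\frac1\theta\log\frac{2D^2}\varepsilon$.*

*(ii) Step 2 can be carried out by Algorithm 1 so that, for the least such integer $T$, the total number of gradient queries is*
$$\mathcal O\left(\left(\frac{L}{\sqrt{\mu\nu}}+\frac L{\min\{\mu,\nu\}}\min\left\{1,\sqrt{\frac{\delta}{\mu+\nu}}\right\}\right)\log\frac{LD^2}{\min\{\mu,\nu\}\,\varepsilon}\,\log\frac{D^2}{\varepsilon}\right).$$

*Proof.* Let $\lambda=1/\eta=\max\{\delta,m\}$, so that $m\le\lambda\le L$.

(i) Since $\frac\lambda{\lambda+2m}\le1-\theta$ and $\frac{2\varepsilon_t}\lambda=\frac{\theta\varepsilon}2$, Lemma 2 gives
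$$\|z_{t+1}-z^*\|^2\le(1-\theta)\|z_t-z^*\|^2+\tfrac{\theta\varepsilon}2 .$$
Hence $\|z_T-z^*\|^2\le e^{-\theta T}D^2+\frac\varepsilon2\le\varepsilon$.

(ii) If $\mu\le\nu$, apply Algorithm 1 to $\varphi_t$. Otherwise apply it to $(y,x)\mapsto-\varphi_t(x,y)$, which swaps the two blocks of $F_t$ and leaves the gap unchanged. In both cases the assumptions of Section 3.2 hold with
$$a=\lambda+m,\qquad b=\lambda+M,\qquad\ell=2L .$$
We have $\ell/a\le L/m$ and $\varepsilon_t=\frac{m\lambda\varepsilon}{4(\lambda+m)}\ge\frac{m\varepsilon}8$. By Corollary 1, the requirement of step 2 is met with
$$K=\left\lceil\frac{32L}{\sqrt{ab}}\log\left(768\Big(\frac Lm\Big)^{3/2}\frac{D^2}\varepsilon\right)\right\rceil=\mathcal O\Big(\frac L{\sqrt{ab}}\log\frac{LD^2}{m\varepsilon}\Big).$$
Each outer iteration queries $\nabla g$ once and $\mathcal H$ at $2K+2$ points. Since $1/\theta=a/m$, we have $T=\mathcal O\big(\frac am\log\frac{D^2}\varepsilon\big)$. The total is therefore
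$$T(2K+3)=\mathcal O\Big(\frac Lm\sqrt{\frac ab}\,\log\frac{LD^2}{m\varepsilon}\,\log\frac{D^2}\varepsilon\Big).$$
Finally, $a\le b$, $\ a\le2m+\delta$ and $b\ge M\ge\frac{\mu+\nu}2$. Thus $\frac ab\le2\big(\frac mM+\min\{1,\frac\delta{\mu+\nu}\}\big)$, and since $mM=\mu\nu$,
$$\frac Lm\sqrt{\frac ab}\le\sqrt2\left(\frac L{\sqrt{\mu\nu}}+\frac Lm\min\left\{1,\sqrt{\frac\delta{\mu+\nu}}\right\}\right).\qquad∎$$

**Remark 1 (Approximate equilibria).** The operator $\mathcal F$ is $2L$-Lipschitz. By Lemma 1(b), the point $z'=\Pi_Z\big(z_T-\frac1{4L}\mathcal F(z_T)\big)$ satisfies $\operatorname{Gap}_{\mathcal F}(z')\le16LD\sqrt\varepsilon$. By concavity, this gap bounds the sum of the two players' gains from unilateral deviations at $z'$. To make that sum at most $\varepsilon'\le16LD^2$, apply Theorem 1 with $\varepsilon=(\varepsilon'/(16LD))^2$. Only the arguments of the logarithms change.
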